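# The Least Order of a Linear Observer with Prescribed Convergence Rate and Noise Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast observers amplify noise, and Li and Sanfelice found that extra observer states can soften this tradeoff. We determine how many states are needed. Consider an observable linear time-invariant plant with process and measurement noise, and fix $\gamma$ above its optimal $H_\infty$ filtering level. Among all linear time-invariant observers with poles in $\operatorname{Re}s\le-\sigma$ and $H_\infty$ gain below $\gamma$, the least order is $\sigma\tau(\gamma)/2$, up to an error bounded independently of $\sigma$. Here $\tau(\gamma)$ is the distance, along increasing matrix paths and in an explicit metric, from zero to the solutions of the $H_\infty$ Riccati inequality. For single-output plants, it is also the infimal window of a finite-memory deadbeat observer with gain below $\gamma$. For interconnected observers of an $n$-dimensional plant, with the same specifications on the rate and the global gain, the least number of agents is $\sigma\tau(\gamma)/(2n)+O(1)$. If the state is not fully measured, the least number of edges is $\Theta(\sigma^2)$ as $\sigma\to\infty$.

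## 1 Introduction

This paper concerns state estimation for the plant
$$\dot x=Ax+Bw,\qquad y=Cx+m,\tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$, process noise $w$ and measurement noise $m$. The pair $(C,A)$ is assumed observable throughout, and $B=0$ is allowed.

An observer of order $n$ can be given any convergence rate $\sigma$. It can also be given an $H_\infty$ gain below any $\gamma$ that exceeds the optimal level $\gamma_\infty$. To do so, one sets
$$R(X):=C^\top C-A^\top X-XA-XBB^\top X,\tag{2}$$
finds $X\succ0$ with $R(X)\succ\gamma^{-2}I$, and uses the output injection gain $X^{-1}C^\top$. The two specifications, however, are in conflict, as Luenberger already observed [1].

Li and Sanfelice [2] showed that coupling several observers over a graph can relax the conflict, and they attributed this to the larger dimension. They posed the minimization of the number of agents and of edges as nonconvex programs, which they studied numerically. Behind those programs is a question that involves no particular architecture: *how many states does an observer need in order to have rate $\sigma$ and gain below $\gamma$?* We answer it for linear time-invariant observers, up to an additive constant.

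### 1.1 Related work

Without a rate constraint, $H_\infty$ filtering is solved by a Riccati equation [3]. Pole constraints are usually added by fixing the order and asking for one Lyapunov matrix that certifies both specifications [4, 5, 6]. This gives sufficient conditions only. The integral constraints of [7] are necessary conditions, but they do not count states.

The high-gain observer of [8] uses $2n-2$ states to lower the gain power and the sensitivity to high-frequency noise. Minimum-order theory, including the recent paper [9], treats pole assignment without a noise specification. Observers with delays converge in finite time [10], but they are infinite dimensional. We know of no earlier determination, even to leading order in $\sigma$, of the order needed to meet both specifications for a general plant.

Several of our tools are classical. A pole at $-\sigma$ contributes at most $2/\sigma$ to the sharp Bernstein inequality for scalar rational functions [11], and our lower bound can be viewed as a multivariable relative of that inequality. We also use the cascade factorization of lossless systems [12], a controlled form of the Chandrasekhar equations [13], the Laguerre approximation of a delay [14], and a matrix version of sum-up rounding [15].

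### 1.2 Contributions

Fix the plant and $\gamma>\gamma_\infty$. The rate is measured by pole locations, as in [2].

1. The least order of a linear time-invariant observer with rate at least $\sigma$ and gain below $\gamma$ is $\sigma\tau(\gamma)/2+O(1)$, where $\tau(\gamma)$ is defined by a variational problem on $n\times n$ matrices (Theorem 1). The lower bound allows arbitrary real or complex poles. The upper bound comes from a cascade of first-order sections.
2. The interconnected observers of [2] attain this order up to a bounded number of states, so that $\sigma\tau(\gamma)/(2n)+O(1)$ agents are necessary and sufficient (Theorem 2). If $\operatorname{rank}C<n$, the least number of edges is $\Theta(\sigma^2)$ (Theorem 3). Both results concern the global gain.
3. For $p=1$, $\tau(\gamma)$ is the infimal length of measurement record from which a linear deadbeat observer with gain below $\gamma$ can be built (Theorem 4). Each observer state is thus worth $2/\sigma$ units of recorded time.

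### 1.3 Organization of the Paper

Section 2 treats the double integrator. Section 3 proves the main theorem, and Section 4 applies it to networks. Section 5 discusses finite memory and transients. Longer technical proofs are in the appendices.

## 2 Motivational Example

Let $\dot x_1=x_2$, $\dot x_2=0$ and $y=x_1+m$. With the all-pass function $b(s):=(\sigma-s)/(\sigma+s)$, consider
$$\hat x_1=y,\qquad \hat x_2=\frac{\sigma}{2r}\bigl(1-b(s)^r\bigr)y.\tag{3}$$
The second transfer function is $s+O(s^2)$ near $s=0$, so it differentiates ramps exactly. Hence (3) is an observer of order $r$ with all poles at $-\sigma$. Its noise gain is $\sqrt{1+\sigma^2/r^2}$.

For fixed $r$, this gain grows without bound as $\sigma\to\infty$. But it stays below a given $\gamma>1$ as long as
$$r>\frac{\sigma}{\sqrt{\gamma^2-1}}.\tag{4}$$
The reason is that $b(s)^r$ approximates a delay of length $2r/\sigma$, so (3) acts as a difference quotient over that window.

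Theorem 1 and Example 1 will show that no linear time-invariant observer improves on (4) by more than a bounded number of states.

## 3 Observers of Least Order

### 3.1 Notation and basic definitions

The Euclidean norm and its induced norm are $|\cdot|$. The Frobenius and nuclear norms are $|\cdot|_F$ and $|\cdot|_*$. A dagger denotes the pseudoinverse, $\alpha(F)$ is the spectral abscissa, and $\|T\|_\infty:=\sup_\omega|T(j\omega)|$. Constants $c$, and those implicit in $O(\cdot)$, never depend on $\sigma$, on the observer or on the graph.

For $P,Q\succeq0$ we use the convention
$$\operatorname{tr}(P^{-1}Q):=\lim_{\varepsilon\downarrow0}\operatorname{tr}\bigl((P+\varepsilon I)^{-1}Q\bigr)\in[0,\infty].$$
This quantity is nonincreasing in $P$ and is unchanged when $P$ and $Q$ are multiplied by the same positive number.

We need two standard facts.

**(F1) Bounded real lemma** [16]. If $F$ is Hurwitz and $\|D+H(sI-F)^{-1}G\|_\infty<\gamma$, then there is $S\succ0$ such that
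$$2\eta^\top S(F\eta+Gu)\le|u|^2-\gamma^{-2}|H\eta+Du|^2\quad\text{for all }\eta,u.$$

**(F2) Dual Brunovský form** [17]. If $(C,A)$ is observable, there are vectors $v_j$ and integers $\nu_j\ge1$, for $1\le j\le\operatorname{rank}C$, such that $\{A^lv_j:0\le l<\nu_j\}$ is a basis of the state space and $\{A^lv_j:0\le l<\nu_j-1\}$ is a basis of $\ker C$.

### 3.2 Observer structure and basic properties

An *observer of order $r$* is a real system
$$\dot z=Fz+Gy,\qquad \hat x=Hz+Jy,\qquad z\in\mathbb R^r,$$
with $F$ Hurwitz, that satisfies Luenberger's conditions
$$UA-FU=GC,\qquad HU+JC=I\tag{5}$$
for some matrix $U$. These conditions exclude no fast linear estimator. Indeed, if $\alpha(F)<-|A|$, the first equation has a unique solution, and the second is necessary for all noise-free errors to be $o(e^{-|A|t})$.

With $\eta:=z-Ux$, the error system is
$$\dot\eta=F\eta+Gm-UBw,\qquad \hat x-x=H\eta+Jm.$$
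The *rate* of the observer is $-\alpha(F)$. Its *gain* is $\|E\|_\infty$, where
$$E(s):=H(sI-F)^{-1}[\,G,\ -UB\,]+[\,J,\ 0\,].\tag{6}$$
Let $r^\star(\sigma,\gamma)$ be the least order of an observer with rate at least $\sigma$ and gain less than $\gamma$.

### 3.3 Characterization of the least order

Define
$$\gamma_\infty:=\inf\{\gamma>0:\ R(X)\succ\gamma^{-2}I\text{ for some }X\succ0\}.$$
This is the usual optimal filtering level. Lemma 1 below confirms that no observer has a smaller gain.

A *path* is a Lipschitz curve $X:[0,L]\to\mathbb R^{n\times n}$ of symmetric matrices with $X(0)=0$, $\dot X\succeq0$ almost everywhere, and $R(X)\succeq0$. Define its length and the resulting distance by
$$\ell(X):=\int_0^L\operatorname{tr}\bigl(R(X)^{-1}\dot X\bigr)dt,\qquad \tau(\gamma):=\inf\bigl\{\ell(X):\ R(X(L))\succ\gamma^{-2}I\bigr\}.\tag{7}$$

**Theorem 1.** *Let $(C,A)$ be observable and $\gamma>\gamma_\infty$. There is a constant $c$, depending only on the plant and on $\gamma$, such that*
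$$\Bigl|\,r^\star(\sigma,\gamma)-\frac{\sigma\,\tau(\gamma)}2\Bigr|\le c\qquad\text{for all }\sigma>0.$$
*For large $\sigma$, the upper bound is met by an observer whose poles all equal $-\sigma$.*

The proof occupies Sections 3.4–3.6. We first record two properties of $\tau$.

**Proposition 1.** *The level $\gamma_\infty$ is finite. On $(\gamma_\infty,\infty)$, the function $\tau$ is finite, nonincreasing and locally Lipschitz.*

**Proof.** See Appendix A. ∎

The second property turns (7) into a minimum-time problem. For $q\ge p$, let $\tilde C\in\mathbb R^{q\times n}$ be $C$ followed by zero rows. Put $A_X:=A+BB^\top X$ and consider
$$\dot X=Z^\top MZ,\qquad \dot Z=-MZA_X,\qquad X(0)=0,\quad Z(0)=\tilde C.\tag{8}$$
A *control* is a measurable $q\times q$ function with $M(t)\succeq0$ and $\operatorname{tr}M(t)\le1$.

Both $Z^\top Z$ and $R(X)$ have derivative $-A_X^\top\dot X-\dot XA_X$, so $Z^\top Z=R(X)$. In particular,
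$$|\dot X|\le|Z|^2\le|C|^2+2|A||X|.$$
Solutions are therefore bounded on bounded intervals, uniformly in $M$ and $q$.

**Proposition 2.**

a) *For every solution of (8) on $[0,L]$, the curve $X$ is a path of length at most $L$.*

b) *Let $L>\tau(\gamma)$ and $q=p+n$. Some control with $\operatorname{tr}M\equiv1$ achieves $R(X(L'))\succ\gamma^{-2}I$ at a time $L'\le L$.*

**Proof.** Item a) follows from $\operatorname{tr}((Z^\top Z+\varepsilon I)^{-1}Z^\top MZ)\le\operatorname{tr}M$.

For b), take a path admissible in (7) of length less than $L$, and set $P:=R(X)+\varepsilon^2I$ with $0<\varepsilon\le1$. Since $|\dot X|\le|P|\operatorname{tr}(P^{-1}\dot X)$, the path can be reparametrized, remaining Lipschitz, so that $\operatorname{tr}(P^{-1}\dot X)=1$. Its duration is then some $L'\le L$.

Solve the linear equation
$$\dot Z=-ZP^{-1}\dot XA_X,\qquad Z(0)=[\,C^\top,\ \varepsilon I\,]^\top.$$
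Both $Z^\top Z$ and $P$ solve $\dot\Sigma=-A_X^\top\dot XP^{-1}\Sigma-\Sigma P^{-1}\dot XA_X$ with the same initial value, so they coincide. Hence $M:=ZP^{-1}\dot XP^{-1}Z^\top$ has trace one, and $(X,Z)$ satisfies the differential equations in (8).

Now apply the same control from $Z(0)=\tilde C$. Both solutions are bounded uniformly in $\varepsilon$ and $M$, so by Gronwall's inequality the endpoint moves by $O(\varepsilon)$. The strict terminal inequality survives for small $\varepsilon$. ∎

By item b), $\tau(\gamma)=0$ forces $C^\top C\succeq\gamma^{-2}I$. Thus $\tau(\gamma)>0$ whenever $\operatorname{rank}C<n$.

**Example 1 (double integrator).** For the plant of Section 2, the columns of $Z(t)$ are $e_1$ and $-\bar Me_1$, where $\bar M=\int_0^tM$. With $\mu=\bar M_{11}$,
$$Z^\top Z\preceq\begin{bmatrix}1&-\mu\\-\mu&t\mu\end{bmatrix}.$$
Constant rank-one controls give equality, for any $\mu\in[0,t]$. The right side exceeds $\gamma^{-2}I$ if and only if $\gamma>1$ and $(1-\gamma^{-2})(t\mu-\gamma^{-2})>\mu^2$. Optimizing over $\mu$ gives
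$$\tau(\gamma)=\frac{2}{\sqrt{\gamma^2-1}},$$
which matches (4).

**Example 2 (the oscillator of [2]).** Let $A=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, $C=[1\ \ 0]$ and $B=0$. Then $\operatorname{tr}R(X)=1$, so $\gamma_\infty\ge\sqrt2$ and the singular values of $Z$ satisfy $s_1^2+s_2^2=1$.

While $0<s_2<s_1$, the left singular vectors $u_1,u_2$ give $\dot s_2=\pm s_1u_2^\top Mu_1\le s_1/2$. Hence $\arcsin s_2\le t/2$. The control $M=hh^\top$ with $h=(e_1+e_2)/\sqrt2$ yields
$$Z^\top Z=\tfrac12\bigl(C^\top C+e^{-A^\top t}C^\top Ce^{-At}\bigr),$$
which attains this bound for $t\le\pi/2$. Therefore $\gamma_\infty=\sqrt2$, in agreement with the gain $1.4142$ computed in [2], and
$$r^\star(\sigma,\gamma)=\sigma\arcsin(1/\gamma)+O(1)\qquad(\gamma>\sqrt2).$$

### 3.4 Observers as lossless cascades

The idea of the proof is that every observer, in suitable coordinates, is an Euler scheme for (8) in which each state advances time by at most $2/\sigma$.

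A *cascade* is a real triple $(F,G,U)$, with $G\in\mathbb R^{r\times q}$, such that $F$ is block lower triangular with diagonal blocks $F_1,\dots,F_\kappa$ of sizes $r_k\in\{1,2\}$, and
$$UA-FU=G\tilde C,\qquad F+F^\top+GG^\top+UBB^\top U^\top=0.\tag{9}$$
Let $G_k$ and $U_k$ be the block rows of $G$ and $U$, and put
$$X_k:=\sum_{i\le k}U_i^\top U_i,\qquad Z_k:=\tilde C-\sum_{i\le k}G_i^\top U_i,\qquad Y_k:=U_kBB^\top U_k^\top.$$
The second equation in (9) fixes the blocks below the diagonal as $F_{ki}=-G_kG_i^\top-U_kBB^\top U_i^\top$. Given these, (9) is equivalent to
$$U_kA_{X_{k-1}}-F_kU_k=G_kZ_{k-1},\qquad F_k+F_k^\top+G_kG_k^\top+Y_k=0\qquad(1\le k\le\kappa).\tag{10}$$
Substituting (9) into (2) gives $R(U^\top U)=(\tilde C-G^\top U)^\top(\tilde C-G^\top U)$. The first $k$ blocks also form a cascade, so
$$R(X_k)=Z_k^\top Z_k\qquad\text{for all }k.\tag{11}$$

**Lemma 1.** *Let $F$ be Hurwitz, let $UA-FU=GC$, and let (6) satisfy $\|E\|_\infty<\gamma$. Put $\Delta:=HU+JC$. Then there is a cascade with the same order and eigenvalues such that $R(X_\kappa)\succeq\gamma^{-2}\Delta^\top\Delta$.*

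**Proof.** Apply (F1) and choose coordinates in which $S=I$. A further orthogonal change puts $F$ in real lower Schur form. For all $\eta,m,w$,
$$2\eta^\top(F\eta+Gm-UBw)\le|m|^2+|w|^2-\gamma^{-2}|H\eta+Jm|^2.$$
Taking $m=G^\top\eta$ and $w=-B^\top U^\top\eta$ shows that $F+F^\top+GG^\top+UBB^\top U^\top\preceq0$.

Next, put $X=U^\top U$ and take $\eta=Ux$, $m=Cx$, $w=-B^\top Xx$. Since $F\eta+Gm=UAx$, this gives $x^\top R(X)x\ge\gamma^{-2}|\Delta x|^2$.

Finally, append $r$ columns to $G$ so that the first matrix inequality becomes an equality. The product $G\tilde C$ is unaffected, so (9) holds. ∎

For a cascade with $\alpha(F)\le-\sigma$, define
$$\Phi_k:=F_k^{-1},\qquad V_k:=-\Phi_kG_k,\qquad \Omega_k:=I-G_k^\top V_k.$$

**Lemma 2.** *For each block of such a cascade:*

a) $\operatorname{tr}(V_k^\top V_k)\le2r_k/\sigma$ *and* $|\Phi_k|\le3/\sigma$;

b) $U_k=V_kZ_{k-1}+\Phi_kU_kA_{X_{k-1}}$;

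c) $\Omega_k^\top\Omega_k=I-V_k^\top Y_kV_k$;

d) $Z_k=\Omega_k\bigl(Z_{k-1}-V_k^\top(I+Y_k\Phi_k^\top)^{-1}U_kA_{X_{k-1}}\bigr)$, *whenever the inverse exists.*

**Proof.** Drop the index $k$. Multiplying the second equation in (10) by $\Phi$ on the left and $\Phi^\top$ on the right gives
$$\Phi+\Phi^\top+VV^\top+\Phi Y\Phi^\top=0.\tag{12}$$
The eigenvalues of $\Phi$ have modulus at most $1/\sigma$, so taking traces proves the first bound.

The symmetric part $\Phi_s$ of $\Phi$ is negative semidefinite, so $|\Phi_s|\le|\operatorname{tr}\Phi|\le2/\sigma$. For a $2\times2$ block with skew part $\Phi_a$, we have $\det\Phi=\det\Phi_s+|\Phi_a|^2$, so $|\Phi_a|\le1/\sigma$. This proves a).

Item b) is the first equation in (10) multiplied by $\Phi$. Expanding gives $\Omega^\top\Omega=I+V^\top(F+F^\top+GG^\top)V$, which is c).

By (12),
$$\Omega V^\top=-G^\top(\Phi^\top+VV^\top)=G^\top\Phi\,(I+Y\Phi^\top).$$
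By b), $Z_k=\Omega Z_{k-1}-G^\top\Phi UA_{X_{k-1}}$. These two identities give d). ∎

Let $\Psi_k$ be an orthogonal polar factor of $\Omega_k$, so that $\Omega_k=\Psi_k(\Omega_k^\top\Omega_k)^{1/2}$. Set
$$Q_0:=I,\qquad Q_k:=\Psi_kQ_{k-1},\qquad M_k:=Q_{k-1}^\top V_k^\top V_kQ_{k-1},\qquad t_k:=\frac2\sigma\sum_{i\le k}r_i.$$

**Lemma 3.** *Given $L>0$ and $c_0\ge0$, there are $c$ and $\sigma_0$, independent of $q$, with the following property. Let $\sigma\ge\sigma_0$. Consider a cascade with $\alpha(F)\le-\sigma$ and $t_\kappa\le L$, and a control such that*
$$\Bigl|\sum_{i\le k}M_i-\int_0^{t_k}M\,dt\Bigr|\le\frac{c_0}\sigma\qquad\text{for all }k.\tag{13}$$
*Then the solution of (8) satisfies*
$$|X_k-X(t_k)|+|Q_k^\top Z_k-Z(t_k)|\le c/\sigma\le1\qquad\text{for all }k.$$

**Proof.** See Appendix B. ∎

### 3.5 Proof of the lower bound in Theorem 1

It suffices to treat large $\sigma$. Consider an observer of order $r$, with rate at least $\sigma$ and gain less than $\gamma$. We may assume $2r/\sigma\le L:=\tau(\gamma)+1$.

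Lemma 1 gives a cascade with $R(X_\kappa)\succeq\gamma^{-2}I$. Define $M:=M_k/(t_k-t_{k-1})$ on $[t_{k-1},t_k)$. By Lemma 2a) this is a control, and it satisfies (13) with $c_0=0$. Lemma 3 gives
$$R\bigl(X(2r/\sigma)\bigr)\succeq(\gamma^{-2}-c/\sigma)I\succ(\gamma+c'/\sigma)^{-2}I$$
for a suitable $c'$. By Propositions 2a) and 1,
$$\frac{2r}\sigma\ge\tau(\gamma+c'/\sigma)\ge\tau(\gamma)-\frac{c''}\sigma.\qquad∎$$

### 3.6 A design attaining the upper bound in Theorem 1

Since $r^\star$ is nondecreasing in $\sigma$, it again suffices to treat large $\sigma$. Fix $\gamma_0\in(\gamma_\infty,\gamma)$, and put $L:=\tau(\gamma_0)+1$ and $q:=p+n$. Let $\gamma'\in[\gamma_0,\gamma)$ be a level to be chosen below. None of the constants will depend on it.

Proposition 2b) gives a trace-one control with $R(X(L'))\succ\gamma'^{-2}I$ and $L'\le\tau(\gamma')+1/\sigma\le L$. Set $r:=\lfloor\sigma L'/2\rfloor$ and $t_k:=2k/\sigma$.

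*Step 1: rounding the control to rank one.* Let $\bar M_k$ be the mean of $M$ on $[t_{k-1},t_k]$. Starting from $D_0=0$, let $h_k$ be a unit eigenvector for the largest eigenvalue of $D_{k-1}+\bar M_k$, and put
$$D_k:=D_{k-1}+\bar M_k-h_kh_k^\top.$$
Each $D_k$ has trace zero, so the eigenvalue in question is positive. By induction $D_k\succeq-I$, and therefore $|D_k|\le q$.

*Step 2: building the cascade.* For $k=1,\dots,r$, define
$$v_k:=h_k^\top Q_{k-1}^\top Z_{k-1}(\sigma I+A_{X_{k-1}})^{-1},\qquad a_k:=(1+|v_kB|^2)^{-1/2},$$
$$F_k:=-\sigma,\qquad G_k:=\sqrt{2\sigma}\,a_kh_k^\top Q_{k-1}^\top,\qquad U_k:=\sqrt{2\sigma}\,a_kv_k.$$
These satisfy (10), and $M_k=(2/\sigma)a_k^2h_kh_k^\top$.

We show by induction that the recursion is well defined and that (13) holds with $c_0=2q+1$. Suppose this is true for the first $k-1$ blocks. Lemma 3 then bounds $X_i$ and $Z_i$, for $i<k$, by a constant depending only on $L$ and the plant. For large $\sigma$, the inverse defining $v_k$ therefore exists, and $1-a_i^2=O(\sigma^{-2})$ for $i\le k$. The left side of (13) is at most $2|D_k|/\sigma+O(\sigma^{-2})\le c_0/\sigma$, which completes the induction.

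Since $|L'-t_r|\le2/\sigma$, Lemma 3 and (11) give
$$Z_r^\top Z_r\succeq(\gamma'^{-2}-c/\sigma)I.$$
Choose $\gamma'=\gamma-c'/\sigma$, with $c'$ large enough that $Z_r^\top Z_r\succ\gamma^{-2}I$. By Proposition 1, $r\le\sigma\tau(\gamma)/2+O(1)$.

*Step 3: the observer.* Let $\tilde y$ and $\tilde m$ be $y$ and $m$ padded with zeros, and define
$$\dot z=Fz+G\tilde y,\qquad \hat x=Z_r^\dagger(\tilde y-G^\top z).$$
Conditions (5) follow from (9) and $Z_r=\tilde C-G^\top U$. The error is $Z_r^\dagger(\tilde m-G^\top\eta)$. By (9),
$$\frac d{dt}|\eta|^2=|m|^2+|w|^2-|\tilde m-G^\top\eta|^2-|w+B^\top U^\top\eta|^2.$$
Integrating from $\eta(0)=0$ shows that the gain is at most $|Z_r^\dagger|<\gamma$. All poles equal $-\sigma$. ∎

## 4 Interconnected Observers

### 4.1 Preliminaries

Consider a digraph on $N$ nodes with a self-loop at each node. Let $\mathcal I(i)$ be the set of in-neighbors of node $i$, and let $d_i$ be its cardinality. Agent $i$ measures $y_i=Cx+m_i$. The interconnected observer of [2] is
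$$\dot{\hat x}_i=A\hat x_i-\sum_{j\in\mathcal I(i)}K_{ij}(C\hat x_j-y_j),\qquad \bar x_i=\frac1{d_i}\sum_{j\in\mathcal I(i)}\hat x_j.$$

Put $\mathbf A:=I_N\otimes A$ and $\mathbf C:=I_N\otimes C$. Let $\mathcal K:=(K_{ij})$, with zero blocks for missing edges, and let $\mathcal A:=\mathbf A-\mathcal K\mathbf C$. Let $W_{ij}:=1/d_i$ for $j\in\mathcal I(i)$, and $W_{ij}:=0$ otherwise. The errors $e_i=\hat x_i-x$ and $\bar e_i=\bar x_i-x$ obey
$$\dot e=\mathcal Ae+\mathcal Km-(1_N\otimes B)w,\qquad \bar e=(W\otimes I_n)e.$$
The rate is $-\alpha(\mathcal A)$. The *global gain* is the $H_\infty$ gain from $(m,\sqrt N\,w)$ to $\bar e$. For $B=0$, this is the definition used in [2].

### 4.2 Minimization of the number of agents

Let $N^\star(\sigma,\gamma)$ be the least number of agents, over all digraphs and gain matrices, that achieves rate at least $\sigma$ and global gain less than $\gamma$.

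**Theorem 2.** *Let $(C,A)$ be observable, $\gamma>\gamma_\infty$ and $\sigma>0$. Then*
$$r^\star\le nN^\star\le r^\star+p+n(n-1).$$
*Consequently $N^\star(\sigma,\gamma)=\sigma\tau(\gamma)/(2n)+O(1)$.*

**Proof.** For the lower bound, feed the same measurement to every agent and take $\frac1N\sum_i\bar x_i$ as the output. This is an observer of order $nN$, with $U=1_N\otimes I_n$. Its error has norm at most $|\bar e|/\sqrt N$, so its gain is at most the global gain.

For the upper bound, we transform an observer of order $r^\star$ in three steps.

*Step 1: removing the feedthrough.* Add the $p$ states $\dot z'=\lambda(y-z')$. Put $U':=\lambda C(\lambda I+A)^{-1}$ and use the output $(HU+JU')^{-1}(Hz+Jz')$. As $\lambda\to\infty$, the inverse tends to $I$. Apart from that factor, the new error transfer function is
$$\frac{\lambda}{s+\lambda}E+\frac{s}{s+\lambda}\bigl(E-[J,0]\bigr)-\frac{[\,0,\ JU'B\,]}{s+\lambda}.$$
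The last two terms have norm $O(1/\lambda)$. So we may assume $J=0$. After factoring out the unobservable subspace, we may also assume that $(H,F)$ is observable.

*Step 2: finding copies of the plant.* Since $\operatorname{rank}H=n$, (F2) gives a basis of $\ker H$ made of at most $n$ chains $\xi,F\xi,\dots,F^{l-1}\xi$.

Any chain can be lengthened by one. Adjoin a new basis vector $\xi'$ with $F\xi'=\xi-\sigma\xi'$ and $H\xi'=0$, and pad $G$ and $U$ with a zero row. The chain $\xi',F\xi',\dots,F^l\xi'$ spans the old chain together with $\xi'$. The new eigenvalue is $-\sigma$, and neither (5) nor $E$ changes. After at most $n(n-1)$ such additions, every chain length is divisible by $n$. The order is then $nN$ for some $N$.

Cut the chains into $N-1$ segments of length $n$, indexed by $i=2,\dots,N$. Cut each segment into consecutive pieces of lengths $\nu_j$, where $\nu_j$ and $v_j$ come from (F2) for $(C,A)$. Let $S_i$ map $v_j,Av_j,\dots,A^{\nu_j-1}v_j$, in order, to the $j$th piece of segment $i$. Then $FS_i=S_iA$ on $\ker C$, so $S_iA-FS_i=\Gamma_iC$ for some matrix $\Gamma_i$.

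For $\rho>0$, put
$$S:=[\,U,\rho S_2,\dots,\rho S_N\,],\qquad \Gamma:=[\,G,\rho\Gamma_2,\dots,\rho\Gamma_N\,].$$
Then $S$ is invertible, $S\mathbf A-FS=\Gamma\mathbf C$, and $HS=[\,I,0,\dots,0\,]$.

*Step 3: forming the network.* Use the complete graph. Let $Q$ be an orthogonal matrix with first row $1_N^\top/\sqrt N$, and set
$$\Sigma:=S(Q\otimes I_n),\qquad \mathcal K:=\Sigma^{-1}\Gamma(Q\otimes I_p).$$
Then $\mathcal A=\Sigma^{-1}F\Sigma$, so the rate is at least $\sigma$. With $\eta:=\Sigma e$,
$$\dot\eta=F\eta+\Gamma(Q\otimes I_p)m-UB\sqrt N\,w,\qquad |\bar e|=|H\eta|.$$
Hence the global gain tends to $\|E\|_\infty<\gamma$ as $\rho\to0$. ∎

### 4.3 Minimization of the number of edges

A sparse graph with many agents also has many states. The next result shows that this does not suffice.

**Theorem 3.** *Let $(C,A)$ be observable with $\operatorname{rank}C<n$. There is $c>0$, depending only on $A$ and $C$, such that every interconnected observer with rate at least $\sigma\ge c$ and global gain less than $\gamma$ satisfies*
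$$\frac1N\sum_{i=1}^N\frac1{d_i}\le\frac{c\,(1+\gamma)}\sigma.\tag{14}$$
*For fixed $\gamma>\gamma_\infty$, the least number of edges is therefore $\Theta(\sigma^2)$ as $\sigma\to\infty$.*

**Proof.** Inequality (14) is proved in Appendix C. By the inequality between arithmetic and harmonic means, the average in-degree is at least $\sigma/(c(1+\gamma))$. Since $N$ is at least the average in-degree, the number of edges is at least the square of this bound. Theorem 2 gives a design with $O(\sigma^2)$ edges. ∎

In particular, when $\operatorname{rank}C<n$ and the average degree is bounded, the global gain grows at least linearly in $\sigma$, however many agents are used.

## 5 Discussion

### 5.1 Comparison with finite-memory observers

For $T(s):=J+H(sI-F)^{-1}G$, the first equation in (5) gives
$$T(s)C=HU+JC-H(sI-F)^{-1}U(sI-A).\tag{15}$$
The error transfer function of an observer is therefore
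$$E_T(s):=\bigl[\,T(s),\ (T(s)C-I)(sI-A)^{-1}B\,\bigr].$$

A *finite-memory observer with window $L$* is
$$\hat x(t)=\int_0^Lg(u)y(t-u)\,du,\qquad g\in\mathcal L_1,\qquad \int_0^Lg(u)Ce^{-Au}du=I.$$
Without noise, it is exact after time $L$. By variation of constants, its error transfer function is again $E_T$, where $T=\hat g$ is the Laplace transform of $g$.

Let $\theta(\gamma)$ be the infimum of the windows for which $\|E_T\|_\infty<\gamma$ is achievable.

**Theorem 4.** *Let $(C,A)$ be observable and $\gamma>\gamma_\infty$. Then*
$$\theta(\gamma)\le\tau(\gamma)\le p\,\theta(\gamma).$$
*In particular, if $p=1$, then $r^\star(\sigma,\gamma)=\sigma\theta(\gamma)/2+O(1)$.*

**Proof.** See Appendix D. ∎

For a fixed window, the conditions on $g$ are convex. For single-output plants, the leading coefficient in the nonconvex least-order problem is thus determined by a one-parameter family of convex feasibility problems.

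### 5.2 Consequences for $\mathcal{KL}$ bounds

Fast poles do not imply a short transient. Starting from $z(0)=0$ and without noise, the error is $-\Lambda(t)x(0)$, where $\Lambda(t):=He^{Ft}U$.

**Proposition 3.** *Let $\gamma>\gamma_\infty$ and $0\le t_0<\tau(\gamma)/p$. There is $c>0$ such that every observer with gain less than $\gamma$, of any order and rate, satisfies $\sup_{t\ge t_0}|\Lambda(t)|\ge c$.*

**Proof.** See Appendix D. ∎

Any bound $|\Lambda(t)|\le\beta e^{-\sigma t}$ must therefore have $\beta\ge ce^{\sigma t_0}$. Extra states can make the eventual decay arbitrarily fast, but the noise specification still imposes a waiting time.

## 6 Conclusion

For an observable linear plant and a gain bound $\gamma>\gamma_\infty$, a linear time-invariant observer with rate $\sigma$ needs $\sigma\tau(\gamma)/2+O(1)$ states, and this many suffice. Interconnected observers on complete graphs attain this order. When the state is not fully measured, no graph meets the global specifications with fewer than a constant multiple of $\sigma^2$ edges.

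The additive constant in Theorem 1 is not claimed to be uniform as $\gamma\downarrow\gamma_\infty$ or $\gamma\to\infty$. The leading constant for the number of edges remains open.

## Appendix A: Proof of Proposition 1

Monotonicity is immediate from (7).

*Mixing paths.* Let $X^1,\dots,X^k$ be paths, and let $a_i>0$ satisfy $\sum a_i\le1$. Since $R$ is matrix concave and $R(0)\succeq0$,
$$R\Bigl(\sum_ia_iX^i(s_i)\Bigr)\succeq\sum_ia_iR\bigl(X^i(s_i)\bigr).$$
Advancing $s_1,\dots,s_k$ one after another therefore gives a path whose $i$th stage has length at most $\ell(X^i)$.

*Finiteness.* Solve $\dot Y=R(Y)$, $Y(0)=0$, on a short interval $[0,L]$. Then
$$\frac d{dt}R(Y)=-A_Y^\top R(Y)-R(Y)A_Y,$$
so $R(Y)\succeq0$. Thus $Y$ is a path of length at most $nL$.

Suppose $Y(L)v=0$. By monotonicity $Y(t)v\equiv0$, so $R(Y(L))v=0$. By (2), this gives first $Cv=0$ and then $Y(L)Av=0$. Hence $\ker Y(L)$ is an $A$-invariant subspace of $\ker C$, and it is trivial by observability.

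It follows that $\int_0^LR(Y)\,dt\succ0$, so $\sum_iR(Y(s_i))\succ0$ for finitely many times $s_i$. Mix the corresponding initial pieces of $Y$ with small weights. This gives paths of finite length to arbitrarily small matrices $X_0$ with $R(X_0)\succ0$. Perturbing $X_0$ to be positive definite shows that $\gamma_\infty<\infty$.

For $\gamma>\gamma_\infty$, choose $X_*\succ0$ with $R(X_*)\succ\gamma^{-2}I$, and take $X_0\preceq X_*$. By concavity, $R\succ0$ on the segment from $X_0$ to $X_*$. Appending this segment shows that $\tau(\gamma)<\infty$.

*Lipschitz continuity.* Let $\gamma_\infty<\gamma_0<\gamma<\gamma'$. Fix a path $X^0$ admissible for $\gamma_0$, with endpoint $X_*$. Let $X$ be any path admissible for $\gamma'$, and define $a\in(0,1)$ by
$$(1-a)\gamma'^{-2}+a\gamma_0^{-2}=\gamma^{-2}.$$
Mix $X$ and $X^0$, in this order, with weights $1-a$ and $a$. The result is admissible for $\gamma$. During its second stage $R\succeq(1-a)\gamma'^{-2}I$, so
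$$0\le\tau(\gamma)-\tau(\gamma')\le\frac a{1-a}\,\gamma'^2\operatorname{tr}X_*=\frac{\gamma^{-2}-\gamma'^{-2}}{\gamma_0^{-2}-\gamma^{-2}}\,\gamma'^2\operatorname{tr}X_*.\qquad∎$$

## Appendix B: Proof of Lemma 3

Write (8) as $\dot\xi=f(\xi)M$, where $\xi=(X,Z)$ has norm $|X|+|Z|$. The right side is linear in $M$. On bounded sets, $f$ is bounded and Lipschitz, with constants independent of $q$.

Put $\xi_k:=(X_k,Q_k^\top Z_k)$ and $\delta_k:=\xi_k-\xi(t_k)$. Assume inductively that $|\delta_i|\le1$ for $i<k$. Then $X_{i-1}$ and $Z_{i-1}$ are uniformly bounded for $i\le k$. For large $\sigma$, Lemma 2a)–c) gives
$$U_i=V_iZ_{i-1}+O(\sigma^{-3/2}),\qquad Y_i=O(\sigma^{-1}),\qquad \Psi_i^\top\Omega_i=I+O(\sigma^{-2}).$$
Combining these with $X_i=X_{i-1}+U_i^\top U_i$ and Lemma 2d), we obtain
$$\xi_i=\xi_{i-1}+f(\xi_{i-1})M_i+O(\sigma^{-2}).$$
Since $t_i-t_{i-1}\le4/\sigma$, we also have
$$\xi(t_i)=\xi(t_{i-1})+f(\xi(t_{i-1}))\int_{t_{i-1}}^{t_i}M\,dt+O(\sigma^{-2}).$$

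Let $\Xi_k$ be the matrix inside the norm in (13). There are at most $\sigma L/2$ blocks, so subtracting and summing gives
$$\delta_k=\sum_{i\le k}\bigl[f(\xi_{i-1})-f(\xi(t_{i-1}))\bigr]M_i+\sum_{i\le k}f(\xi(t_{i-1}))(\Xi_i-\Xi_{i-1})+O(\sigma^{-1}).$$
The function $f(\xi(\cdot))$ is Lipschitz, so summation by parts shows that the second sum is $O(c_0/\sigma)$. Since $|M_i|\le4/\sigma$,
$$|\delta_k|\le\frac c\sigma\Bigl(1+\sum_{i<k}|\delta_i|\Bigr).$$
The discrete Gronwall inequality gives $|\delta_k|\le(c/\sigma)e^{cL/2}$. This is at most one for large $\sigma$, which closes the induction. ∎

## Appendix C: Proof of inequality (14)

In this appendix, constants depend only on $A$ and $C$.

Set $w=0$. Apply Lemma 1 to the plant $(\mathbf A,0,\mathbf C)$, with $F=\mathcal A$, $G=\mathcal K$, $U=I$, $H=W\otimes I_n$ and $J=0$. We obtain a cascade of order $nN$ with
$$Z_\kappa^\top Z_\kappa\succeq\gamma^{-2}\,W^\top W\otimes I_n.\tag{16}$$

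*Step 1: $X_\kappa$ has few large eigenvalues.* Define $\|\xi\|_k^2:=\xi^\top(I+X_k)\xi$. By (11), $\mathbf A^\top X_k+X_k\mathbf A\preceq\mathbf C^\top\mathbf C$. Hence
$$\frac d{dt}\|e^{\mathbf At}\xi\|_k^2\le(2|A|+|C|^2)\,\|e^{\mathbf At}\xi\|_k^2.$$
The span of $\{e^{At}:0\le t\le1\}$ is closed, so it contains the derivative $A$. Thus $A$ is a fixed finite linear combination of these exponentials, and $\mathbf A$ is the same combination of the $e^{\mathbf At}$. It follows that $\|\mathbf A\xi\|_k\le c\|\xi\|_k$. By (11), also $|Z_k\xi|\le c\|\xi\|_k$.

For large $\sigma$, Lemma 2a) and b) now give
$$|U_k\xi|\le c\,\sigma^{-1/2}\|\xi\|_{k-1}.\tag{17}$$
Therefore
$$\frac{\det(I+X_k)}{\det(I+X_{k-1})}=\det\bigl(I+U_k(I+X_{k-1})^{-1}U_k^\top\bigr)\le(1+c/\sigma)^{r_k}.$$
So $\log\det(I+X_\kappa)\le cN/\sigma$, and $X_\kappa$ has at most $cN/\sigma$ eigenvalues greater than one.

*Step 2: a nuclear norm bound.* Let $\mathcal S$ be the space of all $u\in\mathbb R^N$ such that $u\otimes\mathbb R^n$ is orthogonal to the corresponding eigenvectors. Its codimension $k_0$ is at most $cN/\sigma$. Since $X_k\preceq X_\kappa$, we have $\|\xi\|_k\le\sqrt2\,|\xi|$ on $\mathcal S\otimes\mathbb R^n$ for every $k$.

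Let $\Pi$ be the orthogonal projector onto $\mathcal S$, and fix a unit vector $v\in\ker C$. Then $Z_0(\Pi\otimes v)=0$. Here $Y_k=0$, so $\Omega_k$ is orthogonal, and Lemma 2d) gives
$$\Omega_k^\top Z_k(\Pi\otimes v)=Z_{k-1}(\Pi\otimes v)-V_k^\top U_k(\Pi\otimes Av).$$
The last term has rank at most two. By (17), its norm is at most $c/\sigma$. Summing over $k$ gives $|Z_\kappa(\Pi\otimes v)|_*\le cN/\sigma$. By (16),
$$|W\Pi|_*\le c\gamma N/\sigma.$$

*Step 3: conclusion.* Every node has a self-loop, so
$$\chi:=\sum_i\frac1{d_i}=\operatorname{tr}W=|W|_F^2.$$
Hence
$$\chi=\operatorname{tr}(W\Pi)+\operatorname{tr}\bigl(W(I-\Pi)\bigr)\le|W\Pi|_*+\sqrt{k_0\chi}.$$
Thus $\chi\le2|W\Pi|_*+k_0\le c(1+\gamma)N/\sigma$. ∎

## Appendix D: Proofs of Theorem 4 and Proposition 3

For $T(s)=\sum_iT^{(i)}s^i$ analytic on a neighborhood of the disc $|s|\le|A|+1$, put
$$T[A]:=\sum_iT^{(i)}CA^i.$$
If $T[A]=I$, then $E_T$ is analytic on this disc. For $T=\hat g$, we have $T[A]=\int g(u)Ce^{-Au}du$. For a realization with $\alpha(F)<-|A|-1$, identity (15) gives $T[A]=HU+JC$.

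**Lemma 4.** *Let $T$ be entire, with $T[A]=I$ and $\|E_T\|_\infty<\gamma$. Let $T_k$ be meromorphic functions that converge to $T$ uniformly on compact sets, with $\limsup\|T_k\|_\infty<\gamma$. Then, for large $k$, the function $T_k':=T_k[A]^{-1}T_k$ satisfies $T_k'[A]=I$ and $\|E_{T_k'}\|_\infty<\gamma$.*

**Proof.** We have $T_k[A]\to I$. Hence $E_{T_k'}\to E_T$ uniformly on compact sets, where the maximum principle is used inside the disc. For large $|\omega|$, the second block of $E_{T_k'}(j\omega)$ is $O(1/|\omega|)$, uniformly in $k$. The first block is controlled by the hypothesis on $\|T_k\|_\infty$. ∎

By *smoothing* we mean Lemma 4 with $T_k=\hat\phi_kT$, where $\phi_k$ is a smooth probability density with compact support in $(0,1/k)$.

**Proof that $\tau\le p\theta$.** Let $L>\theta(\gamma)$. After smoothing, there is a finite-memory observer with gain less than $\gamma$ whose kernel $g$ is smooth and compactly supported in $(0,L)$. Put $T=\hat g$ and $\delta=2/\sigma$. With $b$ as in Section 2, define
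$$T_\sigma(s):=\delta\sum_{0\le k\le L/\delta}g(k\delta)\,b(s)^k.$$
A chain of all-pass sections realizes $T_\sigma$ with at most $pL\sigma/2$ states and all poles at $-\sigma$. Also, $T_\sigma\to T$ uniformly on compact sets.

Write $b(j\omega)=e^{-j\omega'\delta}$ with $|\omega'|\le\pi/\delta$. Poisson summation and the rapid decay of $T$ on the imaginary axis give
$$T_\sigma(j\omega)=\sum_{l\in\mathbb Z}T(j\omega'+2\pi jl/\delta)=T(j\omega')+O(\delta^2),$$
uniformly in $\omega$. By Lemma 4, $r^\star(\sigma,\gamma)\le pL\sigma/2$ for large $\sigma$. Theorem 1 now gives $\tau(\gamma)\le pL$.

**Proof that $\theta\le\tau$.** Let $\gamma_\infty<\gamma'<\gamma$. Let $T_\sigma$ be the transfer functions of the observers of Theorem 1 for the level $\gamma'$. Their orders satisfy $2r/\sigma\to\tau(\gamma')$, and their only pole is $-\sigma$.

Apply the maximum principle to $T_\sigma$ in the right half-plane and to $b^{-r}T_\sigma$ in the left half-plane. This gives
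$$|T_\sigma(s)|\le\gamma'\max\{1,|b(s)|^r\}.$$
By Montel's theorem, a subsequence converges uniformly on compact sets to an entire function $T$ with
$$T[A]=I,\qquad \|E_T\|_\infty\le\gamma',\qquad |T(s)|\le\gamma'\max\{1,e^{-\tau(\gamma')\operatorname{Re}s}\}.$$
By the Paley–Wiener theorem, $\hat\phi_kT$ is the Laplace transform of a square-integrable function supported in $[0,\tau(\gamma')+1/k]$. Smoothing therefore shows that $\theta(\gamma)\le\tau(\gamma')$. Let $\gamma'\uparrow\gamma$ and use Proposition 1. ∎

**Proof of Proposition 3.** Suppose that a sequence of observers with gains less than $\gamma$ has $\sup_{t\ge t_0}|\Lambda_k(t)|\to0$. By (15),
$$\hat\Lambda_k(s)=(I-T_k(s)C)(sI-A)^{-1}.$$
With $a:=|A|+1$, Plancherel's theorem shows that $e^{-at}\Lambda_k$ is bounded in $\mathcal L_2$. Pass to a weakly convergent subsequence, with limit $e^{-at}\Lambda$. Then $\Lambda$ is supported in $[0,t_0]$.

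Define
$$T(s):=\bigl(I-\hat\Lambda(s)(sI-A)\bigr)C^\dagger.$$
This is the Laplace transform of a distribution supported in $[0,t_0]$. On $\operatorname{Re}s>a$ we have $T_kCC^\dagger\to T$. Hence $TC=I-\hat\Lambda(s)(sI-A)$, and so $T[A]=I$.

The functions $E_{T_k}\operatorname{diag}(CC^\dagger,I)$ are bounded by $\gamma$ in the right half-plane and converge to $E_T$ on $\operatorname{Re}s>a$. Vitali's theorem gives $\|E_T\|_\infty\le\gamma$.

Smoothing yields $\theta(\gamma')\le t_0$ for every $\gamma'>\gamma$. By Theorem 4 and Proposition 1, $\tau(\gamma)\le pt_0$, which is a contradiction. ∎
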